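# The Spectrum of Rates for Calibration with Finitely Many Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study calibration against a fixed finite family of checking rules that depend only on the current forecast. Foster, Rakhlin, Sridharan and Tewari proved that cumulative error $O(\sqrt T)$ is always attainable, and gave two rules for which this is optimal. We ask how far their bound can be improved for other families, when Nature is adaptive. Suppose that the rules partition the $k$-outcome simplex into bins whose closed convex hulls are polytopes. We show that the minimax expected cumulative error has one of exactly $\lfloor k/2\rfloor+2$ orders:
$$1,\qquad \log T,\qquad \big(T\log^{j-1}T\big)^{1/(j+1)}\quad (j=1,\dots,\lfloor k/2\rfloor).$$
With three outcomes, two bins separated by a curve produce every exponent in $(0,1/2)$. For arbitrary finite partitions, a geometric quantity determines the error up to a factor of order $\log T$. For two outcomes, we classify all finite families of such rules, including overlapping ones.

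## 1 Introduction

Suppose that an auditor sorts a weatherman's forecasts into two bins, those below $1/2$ and the rest. In each bin she checks that the forecasts add up to the number of rainy days. Foster, Rakhlin, Sridharan and Tewari [8] showed that over $T$ days the weatherman can hold the discrepancy to order $\sqrt T$, and that he cannot do better. Now let the auditor exchange two short intervals, one on each side of $1/2$, between the bins. The new test has the same cardinality, VC dimension and Littlestone dimension as the old one. Yet the optimal discrepancy drops to order $\log T$, however short the intervals are.

The complexity measures of [8] therefore do not determine the rate of a given family of checking rules, even a family of two rules. What does determine it? When is the $\sqrt T$ bound for finite families [8, Section 5.1] tight? Which other rates can occur?

We answer these questions for three kinds of history-invariant families: polyhedral partitions, arbitrary partitions (up to a logarithm), and arbitrary finite families with two outcomes. We also solve a family of curved examples exactly. Throughout, Nature is adaptive, and the family is fixed while $T$ grows.

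| Family | Minimax cumulative error | Result |
|---|---|---|
| Partition with polyhedral hulls, $k$ outcomes | $1$, $\log T$, or $(T\log^{j-1}T)^{1/(j+1)}$ for an integer $1\le j\le k/2$; all occur | Theorem 5 |
| Two particular curved bins, three outcomes, any real $\alpha>1$ | $(T\log^{\alpha}T)^{1/(\alpha+1)}$ | Theorem 9 |
| Any finite partition | A geometric formula, up to a factor of order $\log T$ | Theorem 10 |
| Any finite family, two outcomes | $0$, $1$, $\log T$ or $\sqrt T$ | Theorem 12 |

Overlapping rules with three or more outcomes are not classified here.

For a partition, the rate is governed by the way in which the convex hulls of the bins overlap. Inside a hull, the forecaster has room to bias his forecasts against the error accumulated so far. Nature looks for a distribution at which this room is small compared with the noise. Near the boundary of the simplex, both the room and the noise can vanish, and the intermediate rates come from comparing the speeds at which they do so.

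Since Foster and Vohra [9], most work on rates has concerned tests that condition on the exact value of the forecast. We refer to [17, 6] for two outcomes, to [7, 19] for high dimensions, and to [5] for multicalibration. Those results do not give the rate of a fixed finite family in the metric of [8]. Three works are closer to ours. Mannor and Perchet [16] give geometric conditions for the rates $1/T$ and $1/\sqrt T$ in approachability. Gupta and Ramdas [10] obtain the rate $1/T$ for binary calibration by changing the game, so that two nearby forecasts may be announced. Qiao and Zheng [18] use slightly biased forecasts to obtain polylogarithmic distance from calibration on fair coins, and our strategies build on this idea of corrective bias. To our knowledge, neither the intermediate rates nor the classifications above have appeared before. The form of the answer resembles the classification of partial monitoring games [2], although here the number of classes grows with the dimension.

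Several of our tools are standard. The upper bounds use a minimax exchange, as in [8, 12], and an exponential potential with negative drift [11]. The lower bounds use early stopping, as in [17, 18]. Other borrowed ideas are credited where they appear.

## 2 Notation

Let $k\ge2$, let $\Delta_k$ be the probability simplex in $\mathbb R^k$, and let $e_1,\dots,e_k$ be its vertices. We write $p(l)$ for the $l$th coordinate of $p$, and $|w|$ for the vector of absolute values of $w$. The notation $x\sim p$ means that $x=e_l$ with probability $p(l)$. In that case $\mathrm{Var}_p(u)$ denotes the variance of $\langle u,x\rangle$. Let $H=\{u\in\mathbb R^k:\sum_l u(l)=0\}$.

All norms are Euclidean, since another choice would only change constants. The symbols $\lesssim,\gtrsim,\asymp$ refer to all sufficiently large $T$, with constants that may depend on $k$ and on the family of rules. The letters $C$ and $\gamma$ denote positive constants. We always take $T\ge2$.

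## 3 The Setting

We use the game of [8]. In round $t$, the player announces a distribution over $\Delta_k$, and Nature chooses $x_t\in\{e_1,\dots,e_k\}$. A forecast $f_t$ is then drawn from the announced distribution. Both sides see all past forecasts and outcomes. We let the player keep private records of his past random choices. This does not change the value, because he can announce the conditional law of $f_t$ given the public history.

A *history-invariant checking rule* is a Borel function $c:\Delta_k\to\{0,1\}$. For a nonempty finite family $\zeta$ of such rules, put
$$S_t(c)=\sum_{s\le t}c(f_s)(f_s-x_s),\qquad \mathcal W_T(\zeta)=\inf_{\text{player}}\ \sup_{\text{Nature}}\ \mathbb E\max_{c\in\zeta}\|S_T(c)\|.$$
Thus $\mathcal W_T(\zeta)/T$ is the minimax expectation of the metric $\mathbf R_T$ of [8].

**Definition 1.** The *bins* $A_1,\dots,A_m$ of $\zeta$ are the nonempty level sets of the map $f\mapsto(c(f))_{c\in\zeta}$. The *hull* $K_i$ is the closed convex hull of $A_i$. We call $\zeta$ a *binning* if it consists of the indicators of $A_1,\dots,A_m$. A vector $w$ is *valid* for bin $i$ if $\langle w,f\rangle\ge0$ for all $f\in K_i$.

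If some forecast activates no rule, then $\mathcal W_T(\zeta)=0$. Binnings are therefore the only nontrivial families of disjoint rules.

**Example 1.** Let the bins be $\{f(1)<1/2\}$ and its complement. For $k=2$, this is the family in the lower bound of [8, Lemma 15]. The two hulls touch, and their interiors are disjoint.

**Example 2.** Fix $0<\eta<1/2$. Let the bins be $\{f:f(1)\in[0,\frac12-\eta)\cup[\frac12,\frac12+\eta)\}$ and its complement. The hulls are $\{f(1)\le\frac12+\eta\}$ and $\{f(1)\ge\frac12-\eta\}$.

## 4 General Upper Bound on the Value $\mathcal W_T(\zeta)$

The three lemmas of this section are proved in Section 7. The first lets the player forecast anywhere in a hull. It is a rounding argument in the style of Bárány and Grinberg [1].

**Lemma 1.** *Let $A\subset\mathbb R^n$ be compact and nonempty. Given $y_1,y_2,\ldots\in\operatorname{conv}A$ one at a time, one can choose $f_t\in A$ online so that $\|\sum_{s\le t}(f_s-y_s)\|\le n\operatorname{diam}A$ for all $t$.*

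In the *relaxed game*, an action is a pair $(i,y)$ with $y\in K_i$. Its payoff is the vector
$$\ell(i,y,x)=\big(c(A_i)(y-x)\big)_{c\in\zeta},$$
where $c(A_i)$ is the value of $c$ on $A_i$. Apply Lemma 1 separately to the closure of each bin, and move each resulting point by at most $1/T$ into the bin itself. This turns a relaxed strategy into an ordinary one, and it changes each $S_T(c)$ by at most $m(2k+1)$.

Our strategies divide the payoff among finitely many scalar *accounts* and push each account toward zero. Fix directions $d_1,\dots,d_J$ in the payoff space, all of norm at most $B$, where $B\ge1$. Fix also $\epsilon\ge0$. A *plan* is an action $(i,y)$ together with a decomposition, for every outcome $x$,
$$\ell(i,y,x)=\sum_{b=1}^J D_b(x)\,d_b+N(x)+N'(x),\qquad |D_b(x)|\le B,\quad\|N'(x)\|\le\epsilon .$$

**Lemma 2.** *Let $R\ge B$ and $s\ge0$. Suppose that for every $p\in\Delta_k$ and every $\sigma\in\{\pm1\}^J$ there is a finitely supported distribution over plans such that, for an independent $x\sim p$,*
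$$\mathbb E[\sigma_bD_b]\le-\frac{\mathbb E[D_b^2]}{R}\ \text{ for all }b,\qquad \mathbb EN=0,\qquad\mathbb E\|N\|^2\le s. \tag{1}$$
*Then $\mathcal W_T(\zeta)\le C(R\log T+\sqrt{sT}+\epsilon T)$, where $C$ depends only on $k,m,J,B$.*

An account with $D_b=0$ satisfies (1), so we only specify the accounts that a plan uses. The next identity supplies accounts whose drift is proportional to their variance.

**Lemma 3.** *Let $\lambda,\pi\in\Delta_n$ and $0<\delta\le1$. Let $(\sigma_{ll'})$ be an antisymmetric matrix with entries in $\{-1,0,1\}$. Put*
$$\mu_l=\lambda_l\Big(1-\delta\sum_{l'}\sigma_{ll'}\lambda_{l'}\Big),\qquad D_{ll'}=\lambda_l\pi_{l'}-\lambda_{l'}\pi_l-\delta\sigma_{ll'}\lambda_l\lambda_{l'} .$$
*Then $\mu\in\Delta_n$, $|\mu_l-\lambda_l|\le\delta\lambda_l$ and $|D_{ll'}|\le2$. For any vectors $v_1,\dots,v_n$,*
$$\sum_l(\mu_l-\pi_l)v_l=\sum_{l<l'}D_{ll'}(v_l-v_{l'}). \tag{2}$$
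*If $\pi$ is random with mean $\lambda$, then $\mathbb ED_{ll'}=-\delta\sigma_{ll'}\lambda_l\lambda_{l'}$ and $\mathbb ED_{ll'}^2\le2\lambda_l\lambda_{l'}$.*

**Definition 2.** Let $Q(p,\delta,s)$ be the set of $p'\in\Delta_k$ such that $|p'(l)-p(l)|\le\delta p(l)$ for all $l$, and $p'(l)=p(l)$ whenever $p(l)\le s$.

**Theorem 4.** *Let $\zeta$ be a binning, let $0<\delta\le1$, and let $s,\epsilon\ge0$. Suppose that for each $p\in\Delta_k$, the set $Q(p,\delta,s)$ lies within distance $\epsilon$ of a single hull. Then*
$$\mathcal W_T(\zeta)\le C\Big(\frac{\log T}{\delta}+\sqrt{sT}+\epsilon T\Big),$$
*where $C$ depends only on $k$ and $m$.*

**Proof of Theorem 4.** For each bin $i$ and each pair $l<l'$, open an account with direction $e_l-e_{l'}$ in the component of that bin. Given $p$ and the signs of the accounts, choose the bin $i$ supplied by the hypothesis. Apply Lemma 3 with $\lambda=p$, $\pi=x$ and $v_l=e_l$. For $l<l'$, take $\sigma_{ll'}$ to be the sign of the account if $p(l),p(l')>s$, and zero otherwise.

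Then $\mu\in Q(p,\delta,s)$. Choose $y\in K_i$ within distance $\epsilon$ of $\mu$, and put $N'=y-\mu$. Identity (2) decomposes $\mu-x$. Assign each term with $\sigma_{ll'}\ne0$ to its account, where (1) holds with $R=2/\delta$. Assign the other terms to $N$. They have mean zero and satisfy $\mathbb ED_{ll'}^2\le2s$, so $\mathbb E\|N\|^2\le k^4s$. Lemma 2 completes the proof. □

Taking $s=\delta=1$ recovers the $O(\sqrt T)$ bound of [8], since then $Q=\{p\}$. That bound extends to every finite family, because each rule is a sum of indicators of bins. In Example 2, we can take $\delta=\eta$ and $s=\epsilon=0$, which gives $O(\log T)$.

## 5 Families of Checking Rules

We now state the rates and prove the upper bounds. All lower bounds are proved in Section 6.

### 5.1 Polyhedral Bins

Suppose that every hull is a polytope. This holds whenever the bins are finite Boolean combinations of halfspaces. The obstruction to fast rates is a sequence of distributions, each of which Nature uses much more rarely than the one before. Such sequences are familiar as lexicographic probability systems [4].

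**Definition 3.** A *tower of height $j$* is a sequence $q_1,\dots,q_{j+1}\in\Delta_k$ with the following property. Each bin $i$ has a valid vector $w_i$ and a *level* $a\in\{1,\dots,j+1\}$ such that

- $w_i$ vanishes on the supports of $q_1,\dots,q_{a-1}$, but is not identically zero on the support of $q_a$;
- $\langle w_i,q_a\rangle\le0$, with strict inequality if $a=j+1$.

**Theorem 5.** *Let $\zeta$ be a binning of $\Delta_k$ whose hulls are polytopes.*

*(a) If some hull equals $\Delta_k$, then $\mathcal W_T(\zeta)\asymp1$.*

*(b) If no hull equals $\Delta_k$ and there is no tower, then $\mathcal W_T(\zeta)\asymp\log T$.*

*(c) If there is a tower, then the least height $j$ of a tower satisfies $1\le j\le k/2$, and*
$$\mathcal W_T(\zeta)\asymp\big(T\log^{j-1}T\big)^{1/(j+1)}.$$
*For every $k\ge2$, all of these $\lfloor k/2\rfloor+2$ rates occur.*

In particular, the bound of [8] is tight for such a binning exactly when there is a tower of height one. We begin with the range of $j$.

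**Lemma 6.** *If a tower exists, then the least height satisfies $1\le j\le k/2$.*

*Proof.* In a tower of height zero, $q_1$ would belong to no hull. This is impossible, because the hulls cover the simplex.

Take a tower of least height $j$, and let $a\le j$. We claim that the support of $q_a$ contains at least two outcomes outside the earlier supports. This gives $2j\le k$.

If the claim fails, then $\langle w_i,q_a\rangle$ has exactly one nonzero term for every bin of level $a$. It is therefore strictly negative. Replace $q_a$ and $q_{a+1}$ by the single distribution $(1-\eta)q_a+\eta q_{a+1}$. For small $\eta>0$, the bins of level $a$ keep their strict inequalities. The inner products for bins of level $a+1$ keep their signs, since those vectors vanish on the support of $q_a$. The other bins are unaffected. We obtain a tower of height $j-1$, a contradiction. □

The next lemma is the main step. It shows that the absence of short towers gives the player the room required by Theorem 4. Its proof is in Section 7.

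**Lemma 7.** *Suppose that the hulls are polytopes. If the least height of a tower is $j$, then there is a constant $C$ such that, for all small $\delta>0$, every set $Q(p,\delta,C\delta^{j-1})$ is contained in some hull. If there is no tower, the same holds for the sets $Q(p,\delta,0)$.*

*Proof of the upper bounds in Theorem 5.* In case (a), use the bin whose hull is $\Delta_k$, and play $y_t=x_{t-1}$ for $t\ge2$ in the relaxed game. The error telescopes. In case (b), apply Lemma 7 and Theorem 4 with a fixed small $\delta$. In case (c), the same results give
$$\mathcal W_T(\zeta)\lesssim\frac{\log T}\delta+\sqrt{T\delta^{j-1}} .$$
The choice $\delta=(\log^2T/T)^{1/(j+1)}$ makes both terms equal to the stated rate. □

A single bin realizes case (a). Example 2 realizes case (b), and Example 1 realizes $j=1$. The following construction gives the remaining rates.

**Lemma 8.** *For each integer $2\le j\le k/2$, there is a binning by finite Boolean combinations of halfspaces with $\mathcal W_T(\zeta)\asymp(T\log^{j-1}T)^{1/(j+1)}$.*

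*Proof.* Write $P_a(f)=f(2a-1)+f(2a)$ for $a\le j$, and set $P_{j+1}=0$. Consider the $2j$ polytopes
$$K_a^\pm=\big\{f\in\Delta_k:\ \pm\big(f(2a-1)-f(2a)\big)+P_{a+1}(f)\ge0\big\},\qquad a=1,\dots,j.$$
They have full dimension in the simplex, and the last two cover it.

For every polytope and each of its vertices, choose an open segment that starts at the vertex and runs into the interior of the polytope. With distinct directions and small lengths, these segments are pairwise disjoint. Give each segment to the bin of its polytope. Give every other point to the first polytope containing it. The resulting partition has exactly the hulls $K_a^\pm$.

The distributions $q_a=(e_{2a-1}+e_{2a})/2$ for $a\le j$, followed by any $q_{j+1}$, form a tower of height $j$. This gives the lower bound, by Lemma 17 below.

For the upper bound, fix $p$ and $\delta\le1/2$. Suppose first that $P_{a+1}(p)\ge2\delta P_a(p)$ for some $a<j$. Choose the sign for which $\pm(p(2a-1)-p(2a))\ge0$. On $Q(p,\delta,0)$, the function defining $K_a^\pm$ is at least
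$$-\delta P_a(p)+(1-\delta)P_{a+1}(p)\ge0 .$$
Otherwise $P_j(p)\le(2\delta)^{j-1}$. Then coordinates $2j-1$ and $2j$ are constant on $Q(p,\delta,(2\delta)^{j-1})$, so this set lies in $K_j^+$ or in $K_j^-$. Theorem 4 therefore applies with $s=(2\delta)^{j-1}$ and $\epsilon=0$, and we choose $\delta$ as before. □

For $k=4$, the trade-off is easy to see. Nature gives outcomes 3 and 4 a small probability $s$ each, and splits the rest evenly. Using the bins $K_2^\pm$ costs order $\sqrt{sT}$. Using the bins $K_1^\pm$ costs order $(\log T)/s$. The two costs balance at $(T\log T)^{1/3}$.

### 5.2 Curved Bins

With three outcomes, polyhedral bins admit only the rates $1$, $\log T$ and $\sqrt T$. Bending the boundary between two bins produces a continuum of rates.

**Theorem 9.** *Let $k=3$ and $\alpha>1$. Let $\zeta$ be the binning into the convex set*
$$A_1=\big\{f:(1-2f(1))_+^\alpha+(1-2f(2))_+^\alpha\le1\big\}$$
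*and its complement $A_2$. Then $\mathcal W_T(\zeta)\asymp(T\log^\alpha T)^{1/(\alpha+1)}$.*

*Proof of the upper bound.* Put $z_l=1-2f(l)$ for $l=1,2$. On $A_2$, we have $z_1,z_2\in(0,1]$ and $2f(3)=z_1+z_2>1$. The closure of $A_2$ contains $e_3$, $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$. Hence $K_2=\{f(3)\ge1/2\}$, while $K_1=A_1$.

Let $\delta\le1/4$. If $p(3)\ge\frac12+\delta$, then $Q(p,\delta,0)\subset K_2$. Otherwise, every $f\in Q(p,\delta,0)\cap A_2$ satisfies $z_1+z_2\le1+4\delta$. Maximizing a convex function over this part of the unit square gives
$$z_1^\alpha+z_2^\alpha\le1+(4\delta)^\alpha .$$
Dividing $(z_1,z_2)$ by $1+(4\delta)^\alpha$ moves $f$ by $O(\delta^\alpha)$ into $A_1$. Theorem 4 now yields $\mathcal W_T(\zeta)\lesssim(\log T)/\delta+T\delta^\alpha$. Take $\delta=(\log T/T)^{1/(\alpha+1)}$. □

### 5.3 Arbitrary Bins

For a general hull, we measure the room around $p$ by the displacements that are available in both directions:
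$$M_i(p,\epsilon)=\{v\in H:\ p+v\text{ and }p-v\text{ are both within distance }\epsilon\text{ of }K_i\}.$$
This set is compact, convex and symmetric, and it may be empty. It is the Macbeath region [15] of the enlarged hull at $p$, translated to the origin.

**Definition 4.** Bin $i$ *absorbs* $p\in\Delta_k$ at $(r,\epsilon)$ if for every unit vector $u\in H$ there is a $v\in M_i(p,\epsilon)$ with $\langle u,v\rangle\ge\mathrm{Var}_p(u)/r$. For $\epsilon>0$, let $r(\epsilon)$ be the infimum of the numbers $r\ge1$ such that every $p\in\Delta_k$ is absorbed by some bin at $(r,\epsilon)$.

Since the hulls cover the simplex, $r(\epsilon)\le\max\{1,1/\epsilon\}$.

**Theorem 10.** *For every binning with $m$ bins and every $T\ge2$,*
$$\frac1{160km}\inf_{\epsilon>0}\{r(\epsilon)+\epsilon T\}\ \le\ \mathcal W_T(\zeta)\ \le\ C\inf_{\epsilon>0}\{r(\epsilon)\log T+\epsilon T\},$$
*where $C$ depends only on $k$ and $m$.*

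Neither side can be improved in general. For $k=2$, the function $r$ is bounded both for a single bin and for Example 2, whose values have orders $1$ and $\log T$.

The difficulty in the upper bound is that $M_i(p,\epsilon)$ can turn as $p$ changes, whereas the number of accounts must stay bounded. We use the following lemma. Its proof rests on the standard device of replacing convex sets by polytopes with the same intersection pattern.

**Lemma 11.** *If compact convex sets $C_1,\dots,C_m\subset\Delta_k$ cover $\Delta_k$, then so do some polytopes $P_i\subset C_i$ with at most $2^{k+m}$ vertices each.*

*Proof of the upper bound in Theorem 10.* Fix $\epsilon>0$ and put $r=2r(\epsilon)$. Let $G_i$ be the set of points absorbed by bin $i$ at $(r,\epsilon)$. These sets cover $\Delta_k$. They are closed, because the vectors $v$ in Definition 4 range over a bounded set. Apply Lemma 11 to their convex hulls, and then apply Carathéodory's theorem to each vertex. We obtain sets $V_i\subset G_i$, each of size at most $k2^{k+m}$, whose convex hulls cover $\Delta_k$.

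Fix a bin $i$, and write $V_i=\{v_1,\dots,v_n\}$. John's theorem [14] gives a centered, possibly degenerate ellipsoid $\mathcal E_l$ with $\mathcal E_l\subset M_i(v_l,\epsilon)\subset\sqrt k\,\mathcal E_l$. Let $(u_{lb})_b$ be an orthonormal basis of $H$ along its axes, and put
$$\nu_{lb}=\mathrm{Var}_{v_l}(u_{lb})\le1,\qquad\beta_{lb}=\frac{\nu_{lb}}{rk^{3/2}} .$$
By absorption, the semi-axis along $u_{lb}$ has length at least $\nu_{lb}/(r\sqrt k)=k\beta_{lb}$. By convexity, $\sum_b\pm\beta_{lb}u_{lb}\in M_i(v_l,\epsilon)$ for every choice of signs.

In the component of bin $i$, open accounts with directions $u_{lb}$ and $v_l-v_{l'}$ for $l<l'$. Do this for every bin. The number of accounts is bounded in terms of $k$ and $m$.

Given $p$ and the signs $\sigma$, choose a bin for which $p=\sum_l\lambda_lv_l$ with $\lambda\in\Delta_n$. Define the posterior weights
$$\pi_l=\frac{\lambda_l\langle v_l,x\rangle}{\langle p,x\rangle},$$
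and set $\pi=\lambda$ if the denominator is zero. For every function $\phi$,
$$\mathbb E_{x\sim p}[\pi_l\,\phi(x)]=\lambda_l\,\mathbb E_{x\sim v_l}\phi(x). \tag{3}$$
In particular, $\mathbb E\pi=\lambda$. Obtain $\mu$ from Lemma 3, using $\delta=1/2$ and the signs of the accounts $v_l-v_{l'}$. Let $\sigma'_{lb}$ be the sign of the account $u_{lb}$, and put
$$y^*=\sum_l\mu_l\Big(v_l-\sum_b\sigma'_{lb}\beta_{lb}u_{lb}\Big).$$
This point is within distance $\epsilon$ of some $y\in K_i$. We play $(i,y)$ and set $N'=y-y^*$. The rest of the payoff is
$$y^*-x=\sum_l(\mu_l-\pi_l)v_l+\sum_{l,b}D'_{lb}u_{lb},\qquad D'_{lb}=-\mu_l\sigma'_{lb}\beta_{lb}-\pi_l\langle u_{lb},x-v_l\rangle .$$
Identity (2) assigns the first sum to the accounts $v_l-v_{l'}$, which satisfy (1) with $R=4$. For the second sum, (3) and $\pi_l^2\le\pi_l$ give
$$\mathbb E[\sigma'_{lb}D'_{lb}]=-\mu_l\beta_{lb}\le-\frac{\lambda_l\nu_{lb}}{2rk^{3/2}},\qquad\mathbb E(D'_{lb})^2\le\mu_l^2\beta_{lb}^2+\lambda_l\nu_{lb}\le2\lambda_l\nu_{lb}.$$
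Lemma 2 therefore applies with $B=3$, $R=4rk^{3/2}$ and $s=0$. □

### 5.4 Overlapping Rules with Two Outcomes

When rules overlap, errors in different bins can cancel, and the linear span of the rules matters. For $k=2$, identify forecasts with $[0,1]$ and outcomes with $\{0,1\}$. A *witness* is a real linear combination of the rules that has no zero on $[0,1]$. A witness is *opposed* if it is negative on a neighborhood of $0$ and positive on a neighborhood of $1$. It is *single-crossing* if, for some $p\in(0,1)$, it is negative on $[0,p)$ and positive on $(p,1]$.

**Theorem 12.** *For $k=2$ and any finite family $\zeta$ of history-invariant checking rules,*
$$\mathcal W_T(\zeta)\asymp\begin{cases}0&\text{if there is no witness,}\\ 1&\text{if there is a witness, but none is opposed,}\\ \log T&\text{if some witness is opposed, but none is single-crossing,}\\ \sqrt T&\text{if some witness is single-crossing.}\end{cases}$$

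*Proof of the upper bounds.* If there is no witness, then the sum of the rules has a zero, and the player repeats that forecast. The bound $O(\sqrt T)$ always holds. In the other two cases, let $\chi_i=(c(A_i))_{c\in\zeta}$, which is nonzero. The relaxed payoff is $\chi_i(y-x)$.

*No opposed witness.* Put $Y=\{-\chi_i:0\in K_i\}\cup\{\chi_i:1\in K_i\}$. If $0\notin\operatorname{conv}Y$, then the vectors having positive inner product with all of $Y$ form a nonempty open set. A generic vector in this set gives an opposed witness. Hence $0\in\operatorname{conv}Y$, and Lemma 1 provides a sequence in $Y$ with bounded partial sums.

The action $(i,0)$ pays either $0$ or $-\chi_i$, and the action $(i,1)$ pays either $0$ or $\chi_i$. The player repeats the action for the current term of the sequence until its payoff is nonzero, and then moves to the next term. The error stays bounded.

*No single-crossing witness.* We construct accounts satisfying (1) on a neighborhood of each $p\in[0,1]$. A finite subcover then allows us to apply Lemma 2 with a constant $R$ and $s=\epsilon=0$.

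Some hull $K_i$ contains an interval $[0,\gamma]$, since finitely many closed intervals cover $[0,1]$. For $p\le\gamma/2$, use one account with direction $\chi_i$, and play $y=(1-\sigma)p$. Then $D=y-x$ satisfies $\mathbb E[\sigma D]=-p$ and $\mathbb ED^2=p$. The endpoint $1$ is symmetric.

For $p\in(0,1)$, consider the convex cone
$$U=\{u:\langle u,\chi_i\rangle(y-p)\ge0\text{ for all }i\text{ and all }y\in K_i\}.$$
Let $I$ be the set of bins for which $\chi_i$ is orthogonal to all of $U$. A generic $u\in U$ has $\langle u,\chi_i\rangle\ne0$ for every $i\notin I$. Fix such a $u$. The set $I$ is nonempty, since otherwise $u$ would give a single-crossing witness.

Let $V=\operatorname{span}\{\chi_i:i\in I\}$. We claim that $0$ is an interior point, relative to $V$, of
$$Z(p)=\operatorname{conv}\{\chi_i(y-p):i\in I,\ y\in K_i\}.$$
If not, some nonzero $u'\in V$ has nonnegative inner product with all of $Z(p)$. Then $u+\eta u'\in U$ for small $\eta>0$, because the signs for $i\notin I$ do not change. But $\langle u+\eta u',\chi_i\rangle\ne0$ for some $i\in I$, a contradiction.

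Open accounts along an orthonormal basis $(d_b)$ of $V$. By the claim and continuity, there is a $\gamma>0$ such that $Z(p')$ contains every vector $-\gamma\sum_b\sigma_bd_b$ whenever $p'$ is near $p$. Play a mixture of actions with this mean payoff under $p'$. The coordinates $D_b$ of the payoff are bounded and satisfy $\mathbb E[\sigma_bD_b]=-\gamma$, which gives (1). □

## 6 Lower Bounds

In our lower bounds, Nature draws independent outcomes from a fixed distribution. It changes course at most once, to preserve a large error.

**Lemma 13.** *Suppose that, against i.i.d. outcomes from some $p$, every player has $\max_{t\le T,\,c\in\zeta}\|S_t(c)\|\ge L$ with probability at least $\gamma$. Then $\mathcal W_T(\zeta)\ge\gamma L/(2k)$.*

*Proof.* Nature samples from $p$ until some $\|S_t(c)\|$ reaches $L$. The coordinates of $S_t(c)$ sum to zero, so some coordinate $l$ is at most $-L/(2k)$. From then on, Nature plays $e_l$. Since $f(l)-1\le0$ for every forecast, this coordinate never increases. □

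Take $p=(e_1+e_2)/2$, $L=1/2$ and $t=1$. If every forecast activates a rule, we obtain
$$\mathcal W_T(\zeta)\ge\frac1{8k}. \tag{4}$$
This proves the constant lower bounds in Theorems 5 and 12. The remaining bounds use two elementary facts, proved in Section 7. A *window* is a set of consecutive indices.

**Lemma 14.** *(i) For every $\beta\in(0,1)$ there is a $\gamma>0$ with the following property. Among $n\ge1$ independent trials with success probability at least $\beta$, a run of at least $\gamma\log(4n)$ successes occurs with probability at least $\gamma$.*

*(ii) Let $\xi_1,\dots,\xi_n$ be i.i.d. with $|\xi_t|\le1$, $\mathrm{Var}\,\xi_t\ge v$ and $\mathbb E\xi_t\le\delta v$. Suppose that $0<\delta\le10^{-4}$ and $nv\delta^2\ge2$. With probability at least $\gamma$, some window has sum at most $-\gamma\log(nv\delta^2)/\delta$. Here $\gamma>0$ is absolute.*

**Lemma 15.** *Suppose that there are vectors $u_c\in\mathbb R^k$ and a constant $\gamma>0$ such that, for every $f$, some outcome $x$ satisfies $\sum_{c\in\zeta}c(f)\langle u_c,f-x\rangle\ge\gamma$. Then $\mathcal W_T(\zeta)\gtrsim\log T$.*

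*Proof.* Use uniform outcomes. Call round $t$ a success if $x_t$ is the first outcome satisfying the inequality for $f_t$. The successes are independent and have probability $1/k$. During a run of successes, $\sum_c\langle u_c,S_t(c)\rangle$ grows by at least $\gamma$ per round. Thus at one end of a run of length $\gtrsim\log T$, some error has norm $\gtrsim\log T$. Apply Lemmas 14(i) and 13. □

If no hull of a binning equals $\Delta_k$, then each $K_i$ misses a vertex $e_l$, and we take the vector $-e_l$ for that bin. This proves the lower bound in Theorem 5(b). An opposed witness $g$ also satisfies the hypothesis, with $x=0$ when $g(f)>0$ and $x=1$ when $g(f)<0$. This proves the logarithmic lower bound in Theorem 12.

For a witness $g$ that crosses at $p$, use i.i.d. outcomes with mean $p$, in the manner of [8, Lemma 15]. Then
$$\sum_tg(f_t)(f_t-x_t)\ \ge\ X:=\sum_tg(f_t)(p-x_t).$$
The martingale $X$ has bounded increments, and their conditional variances are bounded away from zero. Hence $\mathbb EX^2\gtrsim T$ and $\mathbb EX^4\lesssim T^2$. Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\gtrsim\sqrt T$. This completes the proof of Theorem 12.

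For binnings, the next lemma allows us to examine one bin at a time.

**Lemma 16.** *Let $\zeta$ be a binning, let $p\in\Delta_k$, and let $n=\lfloor T/m\rfloor$. For each bin, let $w_i$ be a valid vector with $\|w_i\|\le1$. Suppose that for each $i$, with probability at least $\gamma$, an i.i.d. sample of length $n$ from $p$ has a window on which $\sum_t\langle w_i,x_t\rangle\le-L$. Then $\mathcal W_T(\zeta)\ge\gamma^mL/(4k)$.*

*Proof.* The law of play against i.i.d. outcomes can be generated as follows. Give each bin its own independent list of samples from $p$. In each round, read the next unused entry from the list of the bin containing $f_t$.

With probability at least $\gamma^m$, the first $n$ entries of every list contain a window as in the statement. Some bin $i$ is used at least $n$ times. Because $w_i$ is valid, its inner product with the error of that bin grows by at least $L$ across the window. At one end of the window, the error therefore has norm at least $L/2$. Apply Lemma 13. □

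**Lemma 17.** *If a binning, polyhedral or not, has a tower of height $j$, then $\mathcal W_T(\zeta)\gtrsim(T\log^{j-1}T)^{1/(j+1)}$.*

*Proof.* Normalize the vectors $w_i$ to have norm one. Put $\delta=(\log^2T/T)^{1/(j+1)}$ and $L=(\log T)/\delta$, which is the claimed rate. Define
$$s_a=\delta^{a-1}\quad(a\le j),\qquad s_{j+1}=s_j/L,\qquad s_{j+2}=0 .$$
Then $Ts_j=L^2$, $Ts_{j+1}=L$, and $s_{a+1}/s_a\to0$. Let $p$ be proportional to $\sum_as_aq_a$. The normalizing factor tends to one.

Consider a bin of level $a$, and let $\xi=\langle w_i,x\rangle$ with $x\sim p$. Put $n=\lfloor T/m\rfloor$. We show that $n$ copies of $\xi$ contain a window with sum at most $-\gamma L$, with probability bounded away from zero. Lemma 16 then finishes the proof.

Suppose first that $\langle w_i,q_a\rangle<0$. Then $-\mathbb E\xi\gtrsim s_a$ and $\mathbb E\xi^2\lesssim s_a$. Since $ns_a\gtrsim L\to\infty$, Chebyshev's inequality shows that the whole sample is such a window with probability tending to one.

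Now suppose that $\langle w_i,q_a\rangle=0$. Then $a\le j$ and $\mathrm{Var}_{q_a}(w_i)>0$. By the law of total variance, $\mathrm{Var}\,\xi\ge v$ for some $v\asymp s_a$. Also $\mathbb E\xi\lesssim s_{a+1}$.

- If $a<j$, then $\mathbb E\xi\le C\delta v$ and $nv\delta^2\gtrsim T\delta^j\ge T^{1/(j+1)}$. Lemma 14(ii), with parameter $C\delta$, gives a window with sum at most $-\gamma(\log T)/\delta=-\gamma L$.
- If $a=j$, then $\mathbb E\xi\le Cv/L$ and $nv\gtrsim L^2$. Enlarge $C$ so that $nv(C/L)^2\ge2$. Lemma 14(ii), with parameter $C/L$, again gives a window with sum at most $-\gamma L$. □

This completes the proof of Theorem 5. It also explains why ordinary histograms are slow.

**Corollary 18.** *If all bins of a binning are convex and at least two have interior points relative to $\Delta_k$, then $\mathcal W_T(\zeta)\asymp\sqrt T$.*

*Proof.* The interiors of the hulls are disjoint, and the interior of the simplex is connected. Hence some $p$ of full support is interior to no hull. By separation, each bin has a nonzero valid vector with $\langle w_i,p\rangle=0$. Thus $q_1=q_2=p$ is a tower of height one. □

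*Proof of the lower bound in Theorem 9.* Put $\delta=(\log T/T)^{1/(\alpha+1)}$ and $L=T\delta^\alpha=(\log T)/\delta$. We verify the hypothesis of Lemma 16 for $p=(\frac12-\delta,0,\frac12+\delta)$.

For $A_2$, take $w_2=(-\frac12,-\frac12,\frac12)$. Then $\langle w_2,x\rangle$ has mean $\delta$ and variance at least $1/8$ for large $T$. Since $\alpha>1$, the quantity $T\delta^2$ grows polynomially. Lemma 14(ii) gives a window with sum at most $-\gamma L$.

For $A_1$, Young's inequality shows that whenever $z_1,z_2\ge0$ and $z_1^\alpha+z_2^\alpha\le1$,
$$(2\delta)^{\alpha-1}z_1+z_2\le1+\tfrac{\alpha-1}{\alpha}(2\delta)^\alpha .$$
Hence the affine function
$$\phi(f)=1+\tfrac{\alpha-1}\alpha(2\delta)^\alpha-(2\delta)^{\alpha-1}(1-2f(1))-(1-2f(2))$$
is nonnegative on $A_1$. Take $w_1(l)=\phi(e_l)/7$, so that $\|w_1\|\le1$. Under $p$, the variable $\phi(x)$ has mean $-(2\delta)^\alpha/\alpha$ and variance at most $(2\delta)^{2\alpha-2}$. By Chebyshev's inequality, the whole sample has sum at most $-\gamma L$ with probability $1-O(1/(T\delta^2))$. □

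*Proof of the lower bound in Theorem 10.* Fix $p$ and $L\ge1$. Suppose that, against i.i.d. outcomes from $p$, some player keeps all errors below $L$ at all times with probability at least $1/2$. We show that some bin absorbs $p$ at $(4L,14mL/T)$.

Let $\tau$ be the first time at which an error has norm at least $L$, with $\tau=T$ if there is no such time. Since $\mathbb E\tau\ge T/2$, there is a bin $i$ for which
$$n:=\mathbb E\sum_tI_t\ge\frac T{2m},\qquad I_t=\mathbf 1\{t\le\tau,\ f_t\in A_i\}.$$
Write $S_t$ for the error of this bin. Then $\|S_\tau\|\le L+\sqrt2\le3L$. Define the averaging operator $\overline{\mathbb E}\phi=\frac1n\mathbb E\sum_tI_t\phi_t$. The point $\bar f=\overline{\mathbb E}f$ lies in $K_i$, and
$$\|\bar f-p\|=\frac{\|\mathbb ES_\tau\|}n\le\frac{3L}n .$$

Fix a unit vector $u\in H$, and put $\theta_t=-\langle u,S_{t-1}\rangle/L$. Then $|\theta_t|\le1$ whenever $I_t=1$. Let $v_0=\frac12\overline{\mathbb E}[\theta(f-p)]$. Expanding the square one round at a time gives
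$$9L^2\ge\mathbb E\langle u,S_\tau\rangle^2\ge n\big(\mathrm{Var}_p(u)-4L\langle u,v_0\rangle\big).$$
Thus $v=v_0+\frac{9L}{4n}u$ satisfies $\langle u,v\rangle\ge\mathrm{Var}_p(u)/(4L)$.

The two points
$$y_\pm=\overline{\mathbb E}\Big[\tfrac{1\pm\theta}2f+\tfrac{1\mp\theta}2\bar f\Big]=p\pm v_0+\Big(\tfrac12+\overline{\mathbb E}\tfrac{1\mp\theta}2\Big)(\bar f-p)$$
belong to $K_i$. Hence $p\pm v$ is within distance $\frac{9L}{2n}+\frac{9L}{4n}\le\frac{14mL}T$ of $K_i$. This proves the absorption claim.

Now let $\rho=\inf_\epsilon\{r(\epsilon)+\epsilon T\}$ and $L=\rho/(20m)$. If $L<1$, the theorem follows from (4). Otherwise, for $\epsilon=14mL/T$, we have $r(\epsilon)\ge\rho-\epsilon T=6mL>4L$. Some $p$ is therefore absorbed by no bin at $(4L,\epsilon)$. Against this $p$, every player reaches error $L$ with probability greater than $1/2$. Lemma 13 gives $\mathcal W_T(\zeta)\ge\rho/(80km)$. □

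## 7 Proofs

**Proof of Lemma 1.** Start from any $z_0\in\operatorname{conv}A$. By Carathéodory's theorem, $(nz_{t-1}+y_t)/(n+1)$ is a convex combination of at most $n+1$ points of $A$. Let $f_t$ be one whose weight is at least $1/(n+1)$. Then $z_t=(nz_{t-1}+y_t-f_t)/n$ belongs to $\operatorname{conv}A$. Summing gives $\sum_{s\le t}(f_s-y_s)=n(z_0-z_t)$. □

**Proof of Lemma 2.** Let $Z_b$ and $Y$ be the running sums of $D_b$ and $N$. Put $\eta=1/(2R)$ and
$$\Phi=\frac1J\sum_b\cosh(\eta Z_b)+\frac{\|Y\|^2}{s+1/T}.$$
Since $|\eta D_b|\le1/2$, the inequality $e^z\le1+z+z^2$ gives
$$\cosh(\eta(Z_b+D_b))-\cosh(\eta Z_b)\le\eta D_b\sinh(\eta Z_b)+\eta^2D_b^2\cosh(\eta Z_b).$$
Fix $p$, and use the plans supplied for $\sigma_b=\operatorname{sign}Z_b$, with $\operatorname{sign}0=1$. By (1) and $\cosh z\le1+|\sinh z|$, the right side has expectation at most $\eta^2\mathbb ED_b^2\le1$. The expected increase of $\|Y\|^2$ is at most $s$. Hence the expected increase of $\Phi$ is at most $2$.

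Each finitely supported distribution over plans defines a vector in $\mathbb R^k$, which lists the expected increase of $\Phi$ for each outcome. These vectors form a convex set. This set meets $(-\infty,3)^k$. Otherwise, separation would give a $p\in\Delta_k$ whose inner product with every vector in the set is at least $3$, contrary to the previous paragraph.

The player can therefore keep the expected increase below $3$ against every outcome, so $\mathbb E\Phi_T\le3T+1$. By Jensen's inequality,
$$\mathbb E\max_b|Z_b|\le2R\log(2J(3T+1)),\qquad\mathbb E\|Y\|\le\sqrt{(s+1/T)(3T+1)} .$$
The total relaxed payoff has norm at most $JB\max_b|Z_b|+\|Y\|+\epsilon T$. Adding the rounding cost $m(2k+1)$ completes the proof. □

**Proof of Lemma 3.** The bounds on $\mu_l$ and $|D_{ll'}|$ are immediate. Antisymmetry of $\sigma$ gives $\sum_l\mu_l=1$. The matrix $D$ is also antisymmetric, and $\sum_{l'}D_{ll'}=\mu_l-\pi_l$. This proves (2).

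For $l\ne l'$, the variable $\lambda_l\pi_{l'}-\lambda_{l'}\pi_l$ has mean zero. Its square is at most $\lambda_l^2\pi_{l'}+\lambda_{l'}^2\pi_l$, whose mean is at most $\lambda_l\lambda_{l'}$. The squared mean of $D_{ll'}$ is also at most $\lambda_l\lambda_{l'}$. □

**Proof of Lemma 7.** Describe each hull by a finite set $U_i$ of valid vectors:
$$K_i=\{f\in\Delta_k:\langle w,f\rangle\ge0\text{ for all }w\in U_i\}.$$
Homogeneous inequalities suffice, because the coordinates of $f$ sum to one.

A *configuration* consists of vectors $w_i\in U_i$, one for each bin, and a nonempty set $\Lambda$ of outcomes, subject to one condition. There must be a $q^*\in\Delta_k$ with $\langle w_i,q^*\rangle<0$ for every $i$ such that $w_i$ vanishes on $\Lambda$. There are finitely many configurations. To each of them, associate the polytope
$$\Pi_\delta=\big\{(p,\tau)\in\Delta_k\times[0,1]:\ \langle w_i,p\rangle\le\delta\langle|w_i|,p\rangle\text{ for all }i,\ \ p(l)\ge\tau\text{ for all }l\in\Lambda\big\}.$$

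*Step 1. If no hull contains $Q(p,\delta,s)$, then $(p,\tau)\in\Pi_\delta$ for some configuration and some $\tau>s$.*

For each bin, choose $w_i\in U_i$ and $p_i\in Q(p,\delta,s)$ with $\langle w_i,p_i\rangle<0$. Then $\langle w_i,p\rangle\le\delta\langle|w_i|,p\rangle$. Let $\Lambda=\{l:p(l)>s\}$. This set is nonempty, since otherwise $Q(p,\delta,s)=\{p\}$ would lie in a hull. If $w_i$ vanishes on $\Lambda$, then $\langle w_i,p\rangle=\langle w_i,p_i\rangle<0$. We may therefore take $q^*=p$ and $\tau=\min_{l\in\Lambda}p(l)$.

*Step 2. For every configuration and all small $\delta$, the points of $\Pi_\delta$ satisfy $\tau\le C\delta^{j-1}$. If there is no tower, they satisfy $\tau=0$.*

It suffices to consider vertices. We use the usual argument of asymptotic linear programming [13]. By Cramer's rule, every vertex of $\Pi_\delta$ is the value at $\delta$ of one of finitely many rational functions $(p_\delta,\tau_\delta)$. A rational function has constant sign for all sufficiently small $\delta>0$. Each candidate therefore belongs to $\Pi_\delta$ either for all small $\delta$ or for no small $\delta$.

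Consider a candidate of the first kind for which $\tau_\delta$ is not identically zero. All its coordinates are bounded and nonnegative. Hence $\tau_\delta$ has order $\delta^h$ as $\delta\to0$, for an integer $h\ge0$. Similarly, each coordinate of $p_\delta$ is either identically zero or satisfies
$$p_\delta(l)=(b_l+o(1))\,\delta^{h_l}$$
with $b_l>0$ and an integer $h_l\ge0$. Set $h_l=\infty$ in the first case. The constraints give $h_l\le h$ for $l\in\Lambda$.

List the distinct values of $h_l$ that are at most $h$ as $o_1<\dots<o_n$. Then $n\le h+1$. Let $q_a$ be the probability vector supported on $\{l:h_l=o_a\}$ with weights proportional to $b_l$. Put $q_{n+1}=q^*$. We claim that this sequence is a tower of height $n$.

Suppose that $a\le n$ is the first index for which $w_i$ is not identically zero on the support of $q_a$. Every coordinate on which $w_i$ is nonzero then has $h_l\ge o_a$. Divide the inequality
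$$\langle w_i,p_\delta\rangle\le\delta\langle|w_i|,p_\delta\rangle$$
by $\delta^{o_a}$, and let $\delta\to0$. The right side tends to zero, and the left side tends to a positive multiple of $\langle w_i,q_a\rangle$. Thus $\langle w_i,q_a\rangle\le0$. If there is no such index, then $w_i$ vanishes on $\Lambda$, and so $\langle w_i,q_{n+1}\rangle<0$. This proves the claim.

If there is no tower, no such candidate exists. If the least height is $j$, then $h+1\ge j$, and so $\tau_\delta=O(\delta^{j-1})$. There are finitely many candidates and configurations, so the constants can be chosen uniformly. Steps 1 and 2 together prove the lemma. □

**Proof of Lemma 11.** We use the nerve theorem in the following form [3]. The union of a finite family of compact convex sets is homotopy equivalent to its nerve, the simplicial complex of subfamilies with nonempty intersection.

For each face $F$ of $\Delta_k$ and each nonempty $I\subset\{1,\dots,m\}$, choose a point of $F\cap\bigcap_{i\in I}C_i$ whenever this set is nonempty. At most $2^{k+m}$ points are chosen. Let $P_i$ be the convex hull of the chosen points that lie in $C_i$, and let $P=\bigcup_iP_i$.

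For every face $F$, the families $(P_i\cap F)_i$ and $(C_i\cap F)_i$ have the same nerve. The second family covers $F$. Hence $P\cap F$ is nonempty and contractible.

We show that $F\subset P$ by induction on the dimension of $F$. For vertices, this follows from nonemptiness. Suppose that $P$ contains the relative boundary of $F$ but misses a relative interior point. Radial projection from that point retracts $P\cap F$ onto the boundary of $F$, which is a sphere. A contractible space cannot retract onto a sphere. Thus $F\subset P$, and in particular $P=\Delta_k$. □

**Proof of Lemma 14.** (i) Put $h=\max\{1,\lfloor\log n/(2\log(1/\beta))\rfloor\}$. For large $n$, there are at least $\sqrt n$ disjoint groups of $h$ consecutive trials. Each group consists entirely of successes with probability at least $n^{-1/2}$. Some group therefore does so with probability at least $1-1/e$. For bounded $n$, one success suffices after decreasing $\gamma$.

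(ii) Divide the sample into blocks of length $b=\lceil1/(v\delta^2)\rceil\le2/(v\delta^2)$. The number of complete blocks is at least $\max\{1,nv\delta^2/4\}$. A block sum has mean at most $2/\delta$ and standard deviation at least $1/\delta$. It is therefore at most $-1/\delta$ whenever it lies three standard deviations below its mean.

Since $\mathbb E|\xi_t-\mathbb E\xi_t|^3\le2\,\mathrm{Var}\,\xi_t$, the Berry–Esseen theorem shows that this event has probability at least $0.0013-2\delta\ge0.001$. Apply part (i) to the blocks. □
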